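\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Ex}{\mathbf{E}}
\DeclareMathOperator{\Prb}{\mathbf{Pr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\states}{\boldsymbol{\theta}}
\newcommand{\types}{\boldsymbol{t}}
\newcommand{\bids}{\boldsymbol{b}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\util}{\mathtt{U}_i}
\newcommand{\exputil}{\overline{\mathtt{U}}_i}
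\SetAlgorithmName{Meta Mechanism}{mechanism}{List of Mechanisms}

\title{Auctioning with Reticent Bidders: Concealment as a Misreport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main reduction theorem of Wu, Badanidiyuru and Xu for
\emph{strategically reticent bidders}, who can lie about their types but can only coarsen their
data. The theorem concerns an auction that depends on the value profile alone, and bidders whose own
data suffice to predict their own states. It says that running the auction on posterior expected
values is truthful in every such instance if and only if the auction is proper, incentive
compatible (IC) and individually rational. Our proof regards any combination of lying and
concealment as a single misreport to the underlying auction. The ``if'' direction then follows from
the tower rule and one use of IC, with no convexity and no comparison of experiments.

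The same argument proves the companion theorem on averaging the auction's outcomes over states. It
keeps that theorem's information sufficiency condition and the conditional independence used in its
original proof, and it removes the regular value condition. Finally, we show what changes when the
auction adapts its prior to the revealed data.
\end{abstract}

\section{Introduction}

In a classic private-value auction, a bidder has one way to manipulate the outcome: he can state a
wrong value. An advertiser who shares data with an ad platform has a second one. The platform
estimates his value from his bid together with his data, and he decides how much of the data it
sees. Wu, Badanidiyuru and Xu~\cite{WBX} model this situation by giving each bidder a \emph{type},
which he can misreport, and an \emph{information variable}, which he can only garble. They call a
mechanism \emph{Incentive and Information Compatible} (IIC) if no combination of the two
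manipulations is profitable.

Their main theorem~\cite[Theorem~5.2]{WBX} characterizes the classic auctions that become IIC and
individually rational (IR) when they are run on posterior expected values. Its proof treats the two
manipulations separately: concealment by convexity and Blackwell's theorem, and lying by incentive
compatibility. However, the underlying auction cannot tell the two apart. In either case it receives
a number that may differ from the bidder's value.

\begin{example}[Silence as a Wrong Bid]
A bidder knows his value, which is $0$ or $1$ with equal probability. The auctioneer sells to him at
price $0.4$ whenever her estimate of his value is at least $0.4$. If he stays silent, she in effect
bids $0.5$ on his behalf. This changes nothing when his value is $1$, and costs him $0.4$ when it is
$0$. Thus silence is no better than disclosure at \emph{each} realization, because the posted price
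is IC.
\end{example}

\subsection{Our Contributions}

We turn this observation into a proof of both directions of the main theorem
(Theorem~\ref{thm:expected}). As in the original proof, the base auction is a function of the value
profile, and a bidder's own information is a sufficient predictor of his state
(condition~\eqref{S1} below). The original argument introduces an intermediate strategy, establishes
a mean-preserving spread between two value distributions, applies Blackwell's theorem to a convex
utility, and then makes a second comparison for the misreport. Its converse uses two families of
instances and the other direction of Blackwell's theorem. Our argument consists of one conditional
expectation identity and one inequality, which is the definition of IC. The converse uses a single
instance. Properness, the convexity hypothesis of the theorem, is never used, and follows from IC.

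The same inequality proves the second reduction of~\cite[Theorem~6.3]{WBX}, which averages the
outcomes of the auction over states (Theorem~\ref{thm:simulated}). We keep its information
sufficiency condition and the conditional independence~\eqref{S2} that its proof uses. We need
neither its covariance calculations nor the monotonicity of truthful allocations, and as a result we
can drop its regular value condition.

The text of~\cite{WBX} admits looser readings than the ones its proofs use: sufficiency could be
required only pairwise, and the base auction could adapt to a changing prior while meeting the
hypotheses only for each fixed prior. We show by small examples that both theorems are false under
either reading. For the main theorem, we also give the exact extension to auctions that adapt their
prior (Proposition~\ref{prop:prior}). That extension does use convexity.

\subsection{Discussions on Related Works}

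The closest work is~\cite{WBX}. The model, both meta mechanisms, the two reduction theorems and their
applications are due to its authors, and we know of no other proof of the reductions.

The ideas behind our proof are classical. Free information cannot hurt a decision maker, because an
informed one can imitate an uninformed one. This is the easy direction of Blackwell's
comparison~\cite{Blackwell}, and the argument of Savage~\cite{Savage} and Good~\cite{Good}. It is
also standard that truthful utility is a maximum of affine functions and is therefore convex; see
Rochet~\cite{Rochet} and Frongillo and Kash~\cite{FK}. Placing a posterior sample next to the true
state, as we do in Section~\ref{sec:simulated}, is familiar from the analysis of Thompson
sampling~\cite{RVR}. Our contribution is to apply the imitation argument to the whole deviation at
once. In contrast, deriving convexity from IC and then applying Jensen's inequality would still leave
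two separate comparisons.

Other works address neighboring questions. Bergemann et al.~\cite{BBDPXZ} let agents misreport their
information as well, and restore efficiency through transfers based on data observed after the
allocation. McLean and Postlewaite~\cite{MP} obtain implementation with interdependent values when
each agent's information is redundant given that of the others, a condition similar in spirit to
those below. Sundararajan and Talgam-Cohen~\cite{ST} and Badanidiyuru~\cite{Bad} study when finer
predictions improve the platform's objectives.

\section{Preliminaries on Partial Revelation}

Each bidder $j\in[n]$ has a random \emph{state} $\theta_j$ in a finite set $\Theta_j$. He observes an
\emph{information variable} $\sigma_j\in\Delta(\Theta_j)$, which we identify with the belief it
induces: $\Prb(\theta_j=\cdot\mid\sigma_j)=\sigma_j$. Different bidders' states and information may
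be correlated. Bold letters denote profiles, and the subscript $-i$ omits bidder $i$.

Bidder $i$ reveals information by committing to an \emph{experiment} $\lambda_i$, which generates a
signal $s_i$ from $\sigma_i$ and fresh randomness. Full revelation, $s_i=\sigma_i$, is denoted by
$\tau_i$. These are the experiments written $\tau_i\geq_{\mathrm{MPS}}\lambda_i$ in~\cite{WBX}. The
only property we need is immediate from the freshness of the randomness:
\begin{equation}\label{eq:garble}
\Prb(\states=\cdot\mid\bsigma,s_i)=\Prb(\states=\cdot\mid\bsigma).
\end{equation}
All functions are measurable. Statements about realized signals hold almost surely, which for
discrete signals means at every profile of positive probability.

\section{The Model of Auctioning with Reticent Bidders}

\subsection{Values and Information}

Bidder $j$ has a type $t_j\in T_j$, drawn from a distribution $h_j$ independently of everything else.
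His value is $v_j(t_j;\theta_j)$, which lies in a fixed interval $D_j\subseteq\RR$. An
\emph{instance} consists of the type and state spaces, the type distributions, the value functions
and the joint law of $(\states,\bsigma)$. We always hold types fixed when taking expectations. For a
belief $\mu\in\Delta(\Theta_j)$ and a signal profile $\s$, write
\[
v_j(t_j;\mu)=\sum_{a\in\Theta_j}\mu(a)\,v_j(t_j;a),
\qquad
v_j(t_j;\s)=\Ex[v_j(t_j;\theta_j)\mid\s].
\]
The model assumes that bidders' own information is a \emph{sufficient predictor} of their states. We
use this assumption in two forms, one for each theorem:
\begin{align}
\Prb(\theta_j=\cdot\mid\bsigma)&=\sigma_j &&\text{for every } j, \tag{S1}\label{S1}\\
\Prb(\theta_{-i}=\cdot\mid\bsigma)&=\Prb(\theta_{-i}=\cdot\mid\sigma_{-i}) &&\text{for every } i.
\tag{S2}\label{S2}
\end{align}

\subsection{Mechanisms and Truthfulness}

\noindent\textbf{Mechanisms for Reticent Bidders.}
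A mechanism maps reported types $\bids$ and signals $\s$ to allocation probabilities
$\bar x(\bids;\s)$ and nonnegative payments $\bar p(\bids;\s)$. For a bidder $i$ of true type $t_i$,
the utility at $\s$ and the expected utility under experiments $\boldsymbol\lambda$ are
\[
\util(\bids;\s)=\bar x_i(\bids;\s)\,v_i(t_i;\s)-\bar p_i(\bids;\s),
\qquad
\exputil(\bids;\boldsymbol\lambda)=\Ex[\util(\bids;\s)].
\]
The expectation is well defined, since finiteness of $\Theta_i$ makes $\util$ bounded above.

\begin{definition}[Ex-post IIC and IR]
A mechanism is ex-post IIC if, for all $i$, $\types$, $b_i$ and $\lambda_i$,
\[
\exputil(b_i,t_{-i};\lambda_i,\tau_{-i})\le\exputil(t_i,t_{-i};\tau_i,\tau_{-i}).
\]
It is ex-post IR if $\util(\types;\bsigma)\ge0$ for all $i$, $\types$ and realized $\bsigma$. It is
\emph{truthful} if it has both properties.
\end{definition}

\noindent\textbf{Base Mechanisms.}
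A base mechanism $\M=(x,p)$ is a classic auction. It maps a value profile $\bw\in\prod_jD_j$ to
allocation probabilities $x(\bw)$ and nonnegative payments $p(\bw)$. Let
$u_i(\bw)=x_i(\bw)w_i-p_i(\bw)$ be the utility of a truthful bidder. Then $\M$ is IR if every $u_i$
is nonnegative, and it is IC if
\begin{equation}\tag{IC}\label{IC}
x_i(w_i',w_{-i})\,w_i-p_i(w_i',w_{-i})\le u_i(w_i,w_{-i})\qquad\text{for all } i,\ \bw,\ w_i'.
\end{equation}

\subsection{Remarks on the Hypotheses}

First, \eqref{S1} and \eqref{S2} are the forms in which the original proofs use sufficiency. The
proof of~\cite[Theorem~5.2]{WBX} takes the estimated value of a fully revealing bidder to be
$v_j(t_j;\sigma_j)$, which is~\eqref{S1}. The proof of~\cite[Theorem~6.3]{WBX} draws the rivals'
states from $\Prb(\theta_{-i}=\cdot\mid\sigma_{-i})$, which is~\eqref{S2}. The assumption is printed
there for pairs of bidders. Appendix~\ref{app:suff} shows that the pairwise condition is too weak for
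either theorem.

Second, the meta mechanisms of~\cite{WBX} also pass an updated prior to $\M$. This argument does not
appear in that paper's definitions of IC, IR and properness, or in its proofs of the two theorems. We
likewise take $\M$ to be a function of the value profile, possibly tuned to a fixed prior, and return
to changing priors in Section~\ref{sec:prior}.

\section{The Expected Meta Mechanism}

The first transformation replaces each unknown value by its posterior mean.

\begin{algorithm}[h]
\caption{The \emph{Expected} Meta Mechanism of~\cite{WBX}}
\KwIn{Reports $\bids$, signals $\s$ and a base mechanism $\M=(x,p)$.}
Form the estimates $\bv(\bids;\s)=(v_j(b_j;\s))_{j\in[n]}$\;
Return $\bar x(\bids;\s)=x(\bv(\bids;\s))$ and $\bar p(\bids;\s)=p(\bv(\bids;\s))$\;
\end{algorithm}

\begin{definition}[Proper Mechanism]
A base mechanism is proper if $u_i(w_i,w_{-i})$ is a convex function of $w_i$ for all $i$ and
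$w_{-i}$.
\end{definition}

As in~\cite{WBX}, where the converse is proved by choosing instances, the characterization ranges
over all instances.

\begin{theorem}[{\cite[Theorem~5.2]{WBX}}]\label{thm:expected}
Let $\M$ be a base mechanism that depends on the value profile alone. Its Expected Meta Mechanism is
ex-post IIC and IR in every instance satisfying~\eqref{S1} if and only if $\M$ is proper, IC and IR.
\end{theorem}

\begin{proof}
Consider first the ``if'' direction. IR holds because
$\util(\types;\bsigma)=u_i(\bv(\types;\bsigma))\ge0$.

For IIC, fix $\types$ and let bidder $i$ play any $(b_i,\lambda_i)$ against truthful rivals, so that
$\s=(s_i,\sigma_{-i})$. Put $V_j=v_j(t_j;\sigma_j)$. By~\eqref{eq:garble} and~\eqref{S1},
$\Ex[v_j(t_j;\theta_j)\mid\bsigma,s_i]=V_j$, so the tower rule gives
\begin{equation}\label{eq:tower}
v_j(t_j;\s)=\Ex[V_j\mid\s]\qquad\text{for every } j.
\end{equation}
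For $j\ne i$ the right side is $V_j$, since $\s$ contains $\sigma_j$. Hence $\M$ is run on
$(W,V_{-i})$, where $W=v_i(b_i;\s)$. This profile is a function of $\s$, so
\begin{align*}
\exputil(b_i,t_{-i};\lambda_i,\tau_{-i})
&=\Ex\big[x_i(W,V_{-i})\Ex[V_i\mid\s]-p_i(W,V_{-i})\big] &&\text{by \eqref{eq:tower}}\\
&=\Ex\big[x_i(W,V_{-i})\,V_i-p_i(W,V_{-i})\big] &&\text{by the tower rule}\\
&\le\Ex\big[u_i(V_i,V_{-i})\big] &&\text{by \eqref{IC}.}
\end{align*}
The bound does not depend on $(b_i,\lambda_i)$. The truthful strategy attains it, because then
$W=V_i$.

For the ``only if'' direction, give each bidder a single state, the type space $T_j=D_j$ and the
value $v_j(t_j;\theta_j)=t_j$. In this instance the meta mechanism is $\M$ itself, so $\M$ is IC and
IR. By~\eqref{IC},
\[
u_i(w_i,w_{-i})=\max_{w_i'\in D_i}\big\{x_i(w_i',w_{-i})\,w_i-p_i(w_i',w_{-i})\big\}.
\]
A maximum of affine functions of $w_i$ is convex, so $\M$ is proper.
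\end{proof}

\subsection{The Expected Vickrey Auction}

The welfare guarantee of~\cite[Proposition~5.3]{WBX} follows at once.

\begin{corollary}
Assume~\eqref{S1} and nonnegative values. The Expected Meta Mechanism of the second-price auction is
truthful, and it maximizes expected welfare among single-item allocation rules based on
$(\types,\bsigma)$.
\end{corollary}

\begin{proof}
The second-price auction is IC and IR, which is all that the ``if'' direction used. Given
$(\types,\bsigma)$, an allocation $y$ has expected welfare $\sum_jy_jV_j\le\max_jV_j$, and the
auction attains this bound.
\end{proof}

\section{The Simulated Meta Mechanism}\label{sec:simulated}

The second transformation averages the outcomes of $\M$ over the posterior. We write the average as
an expectation over a sampled state. In this section the sets $D_j$ need not be intervals.

\begin{algorithm}[h]
\caption{The \emph{Simulated} Meta Mechanism of~\cite{WBX}}
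\KwIn{Reports $\bids$, signals $\s$ and a base mechanism $\M=(x,p)$.}
Let $\hat\states$ be drawn from $\Prb(\states=\cdot\mid\s)$ with fresh randomness\;
Return $\bar x(\bids;\s)=\Ex[x(\bv(\bids;\hat\states))\mid\s]$ and
$\bar p(\bids;\s)=\Ex[p(\bv(\bids;\hat\states))\mid\s]$\;
\end{algorithm}

\begin{definition}[Information Sufficiency]
A base mechanism satisfies information sufficiency in an instance if, for all $i$, $t_i$, $w_{-i}$
and realized $\sigma_i$, the allocation $x_i(v_i(t_i;a),w_{-i})$ is the same for all states $a$ in the
support of $\sigma_i$.
\end{definition}

The next result is~\cite[Theorem~6.3]{WBX} without its regular value condition, which asks that all
types of a bidder rank his states in the same order.

\begin{theorem}\label{thm:simulated}
Let $\M$ be an IC and IR base mechanism that depends on the value profile alone. Its Simulated Meta
Mechanism is ex-post IIC and IR in every instance in which~\eqref{S2} and information sufficiency
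hold.
\end{theorem}

\begin{proof}
Fix $\types$ and let bidder $i$ play any $(b_i,\lambda_i)$ against truthful rivals. Denote his true
value, his input to $\M$ and the rivals' inputs by
\[
Y=v_i(t_i;\theta_i),\qquad W=v_i(b_i;\hat\theta_i),\qquad Z=\big(v_j(t_j;\hat\theta_j)\big)_{j\ne i}.
\]
Given $\s$, the pair $(W,Z)$ is independent of $Y$. Together with~\eqref{IC}, this gives
\begin{equation}\label{eq:sim}
\util(b_i,t_{-i};\s)=\Ex\big[x_i(W,Z)\,Y-p_i(W,Z)\mid\s\big]\le\Ex\big[u_i(Y,Z)\mid\s\big].
\end{equation}
IIC follows by taking expectations in~\eqref{eq:sim} and using two facts.
\begin{itemize}
\item \emph{The truthful strategy gives equality in~\eqref{eq:sim}.} Here $\s=\bsigma$, so
$(\sigma_i,\hat\theta_i)$ has the same law as $(\sigma_i,\theta_i)$, and both states lie in the
support of $\sigma_i$. As $b_i=t_i$, information sufficiency gives $x_i(W,Z)=x_i(Y,Z)$.
Under~\eqref{IC}, two reports with the same allocation have the same payment, since otherwise the
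value that pays more would report the other. So $p_i(W,Z)=p_i(Y,Z)$ as well.

\item \emph{The bound $\Ex[u_i(Y,Z)]$ does not depend on $(b_i,\lambda_i)$.} By~\eqref{eq:garble},
\eqref{S2} and the tower rule,
$\Prb(\theta_{-i}=\cdot\mid\s)=\Prb(\theta_{-i}=\cdot\mid\sigma_{-i})$. So, whatever bidder $i$ does,
$\hat\theta_{-i}$ is a fresh draw from $\Prb(\theta_{-i}=\cdot\mid\sigma_{-i})$. The joint law of
$(\theta_i,\hat\theta_{-i})$, and hence of $(Y,Z)$, is therefore the same under all his strategies.
\end{itemize}
The first fact and $u_i\ge0$ also give IR.
\end{proof}

\begin{remark}[Multiple items]
Neither proof uses the order of the real values. Both hold unchanged when $D_j\subseteq\RR^m$ is
convex, $x_j\in[0,1]^m$, and each product of an allocation and a value is an inner product. With one
coordinate per bundle, this covers combinatorial auctions.
\end{remark}

\subsection{The Simulated Myerson Auction}

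The regular virtual value condition of~\cite[Definition~6.4]{WBX} says that values and virtual values
order a bidder's type--state pairs identically. Equivalently, his virtual value is $\psi_j(w_j)$ for
one strictly increasing function $\psi_j$ on the set $D_j$ of his attainable values. Myerson's
auction~\cite{Myerson} can then be written as a function of the value profile: the largest positive
$\psi_j(w_j)$ wins, ties are broken by index, and the winner pays the infimum of his winning values
in $D_j$. This threshold auction is IC and IR, so Theorem~\ref{thm:simulated} gives the following.

\begin{corollary}
Under~\eqref{S2}, information sufficiency and the regular virtual value condition, the Simulated Meta
Mechanism of this auction is truthful.
\end{corollary}

\section{Prior Dependence --- Where Convexity Matters}\label{sec:prior}

We now let $\M$ take a second input, a list $F=(F_j)_j$ of distributions on the intervals $D_j$. For
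beliefs $\bmu=(\mu_j)_j$, let $F_j^{\bmu}$ be the law of $v_j(t_j';\mu_j)$ when $t_j'\sim h_j$. The
Expected Meta Mechanism supplies $F^{\bmu}$ with $\mu_j=\Prb(\theta_j=\cdot\mid\s)$. The Simulated
one supplies it with $\mu_j$ the point mass at $\hat\theta_j$.

It is not enough to impose the hypotheses separately for each fixed $F$. For the Expected Meta
Mechanism, the failure of Myerson's auction is already observed in~\cite[Example~5.5]{WBX}. The
following finite example applies to both transformations.

\begin{example}[Monopoly Pricing]
A single bidder has two equally likely types and observes a fair bit $\theta$. The values of his low
and high types are $(4,5)$ if $\theta=0$ and $(5,11)$ if $\theta=1$. The base mechanism sells at the
revenue-maximizing price for $F$ whenever the value is at least that price. For each fixed $F$ it is
proper, IC and IR. Conditions~\eqref{S1} and~\eqref{S2}, information sufficiency and regular values
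all hold. The prices in the two states are $4$ and $11$.

In the Expected Meta Mechanism, silence leads to the values $(4.5,8)$ and the price $4.5$. It raises
the high type's utility from $0.5$ to $3.5$. In the Simulated Meta Mechanism, a silent low type gets
the item with probability $1/2$ and pays $2$. This raises his utility from $0$ to $0.25$.
\end{example}

Some hypothesis must therefore relate different priors. One choice is to regard the pair $(w_i,F_i)$
as bidder $i$'s report, in~\eqref{IC} and in information sufficiency. The ``if'' direction of
Theorem~\ref{thm:expected} and all of Theorem~\ref{thm:simulated} then hold by the same proofs, with
each value accompanied by its distribution.

For the Expected Meta Mechanism there is also an exact condition. Call $\M$ \emph{proper in beliefs}
if
\[
G_i(\bmu)=u_i\big((v_j(t_j;\mu_j))_j,\,F^{\bmu}\big)
\]
is convex in $\mu_i$, for all value functions and type distributions and all $\types$, $i$ and
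$\mu_{-i}$. When $\M$ ignores $F$ this is ordinary properness, because $v_i(t_i;\mu_i)$ is affine in
$\mu_i$ and can trace any segment of $D_i$.

\begin{proposition}\label{prop:prior}
The Expected Meta Mechanism of a prior-dependent $\M$ is ex-post IIC and IR in every instance
satisfying~\eqref{S1} if and only if $\M$ is proper in beliefs and is IC and IR for each fixed $F$.
\end{proposition}

Here convexity is a real restriction, and the proof follows the two-comparison scheme of~\cite{WBX}.
It is given in Appendix~\ref{app:prior}.

\section{Conclusion}

For a base mechanism that depends only on values, both reductions rest on the same fact. Under the
appropriate sufficiency assumption, a bidder can influence only his own input to the base mechanism,
and IC already says which input is best for him. Convexity becomes a separate requirement when
disclosure also changes the auction that he faces. We have not revisited the revenue optimality or
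information regulation results of~\cite{WBX}. It would be interesting to find an exact
characterization for the Simulated Meta Mechanism to match Proposition~\ref{prop:prior}.

\appendix

\section{Missing Details on the Sufficiency Assumption}\label{app:suff}

The pairwise condition asks that $\theta_j$ be independent of $\sigma_k$ given $\sigma_j$, for each
$k$ separately. It is implied by~\eqref{S1}. In both examples below every bidder has a single type,
so values are regular. The first adapts~\cite[Example~1.1]{WBX}.

\begin{example}[The pairwise condition cannot replace (S1) in Theorem~\ref{thm:expected}]
Bidders $1$ and $2$ observe independent fair bits $\theta_1$ and $\theta_2$, respectively. Bidders
$3$ and $4$ observe nothing, and $\theta_3=\theta_4=\theta_1\oplus\theta_2$. The pairwise condition
holds, because the parity is independent of each bit. Run the second-price auction on expected
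values, with $v_1=1$, $v_2=0$, $v_3=\theta_3$ and $v_4=1-\theta_4$. Under full revelation some rival
has value $1$, so bidder $1$ earns $0$. If he alone is silent, the highest rival estimate is $1/2$
and he earns $1/2$.
\end{example}

\begin{example}[(S1) cannot replace (S2) in Theorem~\ref{thm:simulated}]
Let $\theta_2,\theta_3$ be independent fair bits and let $\theta_1=\theta_2\oplus\theta_3$. Bidder
$1$ observes $\theta_1$ and the others observe nothing, so~\eqref{S1} holds. Let $v_1=1+\theta_1$,
$v_2=\theta_2$ and $v_3=\theta_3$. The base mechanism charges nothing, gives the item to bidder $1$
if $w_2=w_3$, and keeps it otherwise. No bidder's allocation depends on his own input, so it is IC and
satisfies information sufficiency; it is also IR. In the Simulated Meta Mechanism, bidder $1$ earns
$\frac12\cdot1$ by revealing and $\frac12\cdot\frac32$ by staying silent.
\end{example}

\section{Proof of Proposition~\ref{prop:prior}}\label{app:prior}

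\begin{proof}
In the ``if'' direction, \eqref{S1} gives $\util(\types;\bsigma)=G_i(\bsigma)\ge0$, which is IR. Let
bidder $i$ play $(b_i,\lambda_i)$ against truthful rivals. By~\eqref{eq:garble}, \eqref{S1} and the
tower rule, the auctioneer's belief about $\theta_j$ is $\Ex[\sigma_j\mid\s]$, which equals
$\sigma_j$ for $j\ne i$. Apply IC for the resulting prior, and then Jensen's inequality on the
simplex $\Delta(\Theta_i)$:
\[
\util(b_i,t_{-i};\s)\le G_i\big(\Ex[\sigma_i\mid\s],\sigma_{-i}\big)
\le\Ex\big[G_i(\sigma_i,\sigma_{-i})\mid\s\big].
\]
Taking expectations proves IIC.

In the ``only if'' direction, the single-state instance of Theorem~\ref{thm:expected} with $h_j=F_j$
gives IC and IR for the prior $F$. For convexity, fix the value functions, the type distributions,
$\types$ and $\mu_{-i}$, together with beliefs $\mu',\mu''\in\Delta(\Theta_i)$ and $\alpha\in[0,1]$.
Make the bidders independent, so that~\eqref{S1} holds. Let each rival $j$ be uninformed with prior
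$\mu_j$. Let $\sigma_i$ equal $\mu'$ with probability $\alpha$ and $\mu''$ otherwise, and draw
$\theta_i$ from $\sigma_i$. The IIC constraint for a truthful bid with silence reads
\[
G_i\big(\alpha\mu'+(1-\alpha)\mu'',\mu_{-i}\big)
\le\alpha\,G_i(\mu',\mu_{-i})+(1-\alpha)\,G_i(\mu'',\mu_{-i}).
\]
Hence $\M$ is proper in beliefs.
\end{proof}

\end{document}
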